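\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{thmA}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}

\title{The Limits of Price Discrimination\\ with Few Segments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent \citet{Tekdir2026} shows that two segments reach the frontier of the surplus pairs that price discrimination can produce when the market is free to vary. I ask how close $m$ segments, tailored to an arbitrary market, can come to the consumer optimum of \citet{BBM2015}. Over all markets with $K\ge m$ values, the worst loss, as a multiple of the uniform-price profit $\pi^*$, is between $\frac16(K-m)2^{-m}$ and $2(K-m)2^{-m}$. Hence $\log_2(K/\eps)+2$ segments secure a fraction $1-\eps$ of efficient surplus, improving the $O(\log K\cdot\log(1/\eps))$ of \citet{DKQ2016}. With values in $[0,\bar v]$, the loss is at most Tekdir's frontier evaluated at $\pi^*/2^{m-1}$. For each $m$ this is tight within a factor of $12$ when $\pi^*/\bar v$ is small enough. On any fixed interval of values, an additive loss of $\eps$ takes $\Theta(\log(1/\eps))$ segments in the worst case. If values lie in $[\underline v,\bar v]$ with $\underline v>0$, the exact optimum takes $\log_2(2+\log_2(\bar v/\underline v))+O(1)$ bits of information in the worst case.
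\end{abstract}

\section{Introduction}

Consumer data usually reach a seller as a short list of categories. A platform offers a few audience tiers, and a privacy rule may cap the detail that can be passed on. Anyone who sets such a cap needs to know what it could cost consumers in the markets it will cover.

Without a cap, the answer is due to \citet{BBM2015}, henceforth BBM. A suitable segmentation holds the monopolist to its uniform-price profit $\pi^*$, serves everyone, and leaves the rest of the efficient surplus to consumers. Their construction uses up to one segment per value, and with a continuum of values it passes to a limit.

\citet{Tekdir2026} lets the market vary and finds that very little information is needed on the frontier of the resulting set of outcomes. Two segments suffice when values are discrete, and one suffices when they fill an interval. But the markets on that frontier are equal-revenue markets, and the result is silent about all others. This paper determines how far the conclusion extends. If the segmentation may be tailored to the market but can have only $m$ segments, how much of BBM's consumer surplus can be lost?

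The loss falls exponentially in $m$ in every market, and in the worst case it falls no faster. Over all markets with $K\ge m$ values, the worst loss lies between
\[
\tfrac16\,(K-m)\,2^{-m}\,\pi^*\qquad\text{and}\qquad 2\,(K-m)\,2^{-m}\,\pi^*
\]
(Theorem~\ref{thm:finite}). The markets behind the lower bound have widely spaced values, and in them that much surplus is destroyed, not merely transferred to the seller.

The upper bound comes from a halving step (Lemma~\ref{lem:half}). Every market can be split into two parts, each with exactly half of its uniform-price profit, so that everyone in the first part buys. Repeating the step on the second part leaves a remainder with very little profit, and Tekdir's frontier says that such a remainder holds very little surplus. The lower bound comes from a market whose revenue curve is a staircase (Lemma~\ref{lem:stair}). Each step is higher than all earlier steps combined, so $m$ prices cannot cover $m+1$ steps.

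With values in $[0,\bar v]$, Tekdir's frontier is $g(\pi)=\pi\ln(\bar v/\pi)$. The loss from using $m$ segments is at most $g(\pi^*/2^{m-1})$, and this is tight within a factor of $12$ at small profits (Theorem~\ref{thm:cont}). On any fixed interval of values, however narrow, the number of segments that guarantees a loss of at most $\eps$ is of order $\log(1/\eps)$ (Theorem~\ref{thm:range}). Halving forever attains the optimum exactly. If the highest value is at most $100$ times the lowest, the seller then receives fewer than five bits per consumer (Proposition~\ref{prop:bits}).

These guarantees are additive, and they have to be. Measured as a share of optimal consumer surplus, the exact worst case with $K$ values is $(m-1)/(K-1)$ (Proposition~\ref{prop:share}).

\subsection{Related Literature}

The closest work is \citet{DKQ2016}, who study total surplus in BBM's model when the number of signals is limited. They show that $O(\log K\cdot\log(1/\eps))$ signals secure a fraction $1-\eps$ of efficient surplus, and that order $\log K$ signals are needed. They also show that order $K$ signals are needed to approximate the profit of a fully informed seller. Their welfare bound has the right order for fixed $\eps$. Corollary~\ref{cor:welfare} replaces the product of logarithms by their sum, which has the right order in $K$ and $\eps$ jointly, up to the trivial cap of $K$ segments. A welfare guarantee does not by itself protect consumers, since perfect discrimination is efficient. The segmentations here also hold profit at $\pi^*$.

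Removing fully served segments one at a time is BBM's idea, and a last segment that collects everyone left over appears in \citet{DKQ2016}. The running supremum in Lemma~\ref{lem:split} is the usual reflection map of queueing theory. What is new is the choice of a segment that halves the remaining profit. The bound applied to the remainder is from \citet{Tekdir2026}, and the equal-revenue calculation behind it goes back to \citet{CondorelliSzentes2020}. In other models, \citet{BCW2022} and \citet{JinLi2026} bound what the \emph{seller} loses from using one price or a few. \citet{Tekdir2024} has the seller pay an entropy cost for segmentation. \citet{Arieli2024} study a designer who is ignorant of the seller's cost, whereas the designer here is informed and only the number of segments is limited.

\section{Model}

The model is BBM's. A monopolist has no costs and faces a unit mass of consumers with unit demand. A market is a probability distribution $F$ of values on $[\underline v,\bar v]$, where $0\le\underline v<\bar v$, that is not concentrated at zero. A \emph{market with $K$ values} is one supported on at most $K$ points, all positive.

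It is convenient not to normalize segments. For a finite measure $\mu$ on values and $t>0$, let $S_\mu(t)$ be the mass of values at least $t$, and put
\[
\pi^*(\mu)=\max_{t>0}tS_\mu(t),\qquad w^*(\mu)=\int v\,d\mu=\int_0^{\bar v}S_\mu(t)\,dt,\qquad u^*(\mu)=w^*(\mu)-\pi^*(\mu).
\]
I omit the argument when $\mu=F$. The tail $S_\mu$ is nonincreasing and left-continuous, so the maximum exists. When $\pi^*(\mu)>0$, the optimal prices form a compact subset of the support of $\mu$. Call $\mu$ \emph{fully served at $p$} if $p$ is an optimal price and $\mu$ has no mass below $p$.

A segmentation with $m$ segments is a decomposition $F=\nu_1+\dots+\nu_m$ together with an optimal price $p_i$ for each segment. Empty segments are allowed and are ignored. As in BBM, any optimal price may be selected. Consumers buy when their value is at least the price. Profit, deadweight loss and consumer surplus are
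\[
\pi=\sum_i\pi^*(\nu_i),\qquad d=\sum_i\int_{v<p_i}v\,d\nu_i,\qquad u=w^*-\pi-d.
\]
The seller can ignore the segments, so $\pi\ge\pi^*$, and
\begin{equation}\label{eq:loss}
u^*-u=(\pi-\pi^*)+d\ \ge\ d\ \ge\ 0.
\end{equation}
BBM show that $u=u^*$ is attainable when segmentations are unrestricted. Let $\ell_m(F)$ be the infimum of $u^*-u$, and $d_m(F)$ the infimum of $d$, over segmentations with $m$ segments. Then $d_m\le\ell_m$. Random prices would change neither infimum, because the lowest optimal price is best for both.

\begin{thmA}[\citealp{Tekdir2026}, Proposition 2]
With values in $[0,\bar v]$, a pair $(u,\pi)$ arises from some market and some segmentation if and only if $0\le\pi\le\bar v$ and $0\le u\le g(\pi)=\pi\ln(\bar v/\pi)$. The maximum of $g$ is $\bar v/e$.
\end{thmA}

I need only the inequality behind this theorem. If $\mu$ has mass at most one and $\pi^*(\mu)=\rho>0$, then $S_\mu(t)\le\rho/\max\{t,\rho,\underline v\}$. Integrating gives
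\begin{equation}\label{eq:frontier}
u^*(\mu)\le\rho\ln\frac{\bar v}{\max\{\rho,\underline v\}}\le g(\rho).
\end{equation}

\section{Main Results}

\subsection{One Segment Removes Half the Profit}

Fix a measure $\mu$ with tail $S$ and profit $\rho=\pi^*(\mu)>0$. For $0<r\le\rho$, define
\[
D_r(t)=S(t)-\frac rt,
\]
the excess of demand over the equal-revenue demand with profit $r$. Note that $D_r(t)\le(\rho-r)/t$, with equality at the optimal prices of $\mu$.

\begin{lemma}\label{lem:split}
Suppose that $r\in(0,\rho]$ and $p>0$ satisfy
\begin{enumerate}
\item[(a)] $D_r(s)\le D_r(p)$ for all $s>p$;
\item[(b)] $t\,(S(t)-r/p)\le\rho-r$ for all $t\in(0,p)$.
\end{enumerate}
Then $\mu=\nu+\mu'$, where $\nu$ is fully served at $p$, $\pi^*(\nu)=r$ and $\pi^*(\mu')=\rho-r$. Every optimal price of $\mu$ is optimal in both parts. The tail of $\mu'$ is $\sup_{s\ge t}D_r(s)$ for $t\ge p$ and $S(t)-r/p$ for $t\le p$.
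\end{lemma}

\begin{proof}
Let $R(t)=\sup_{s\ge t}D_r(s)$. It is nonincreasing and at most $(\rho-r)/t$. It is nonnegative because $D_r(s)\to0$ as $s\to\infty$. Let
\[
T(t)=S(t)-R(t)=\inf_{s\ge t}\Big\{S(t)-S(s)+\frac rs\Big\},
\]
so that $0\le T(t)\le r/t$. The function $T$ is also nonincreasing. To see this, take $t<t'$. A term of the infimum with $s\ge t'$ is at least the corresponding term for $t'$, and a term with $s<t'$ is at least $r/t'\ge T(t')$.

By (a), $R(p)=D_r(p)$ and so $T(p)=r/p$. Define $S_\nu(t)=T(\max\{t,p\})$ and $S_{\mu'}=S-S_\nu$. Then $S_{\mu'}$ has the stated form, and both functions are nonnegative and nonincreasing. Their sum is left-continuous and vanishes above $\bar v$, so each has these properties too. They are therefore the tails of two measures that add up to $\mu$, once any mass at zero is assigned to $\mu'$.

The measure $\nu$ has no mass below $p$. Every price earns at most $r$ in it, and $p$ earns exactly $r$. In $\mu'$ every price earns at most $\rho-r$, by the bound on $R$ for $t\ge p$ and by (b) for $t<p$. An optimal price of $\mu$ earns $\rho$ in total, so it attains both bounds.
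\end{proof}

Condition (a) ensures that enough consumers lie just above $p$ to support that price. Condition (b) ensures that removing them does not make a lower price attractive in the remainder. At $r=\rho/2$, one choice of $p$ meets both.

\begin{lemma}\label{lem:half}
For $r=\rho/2$, the function $D_r$ has a maximizer $p$, and it satisfies (a) and (b). Hence $\mu=\nu+\mu'$ with $\nu$ fully served and $\pi^*(\nu)=\pi^*(\mu')=\rho/2$.
\end{lemma}

\begin{proof}
The function $D_r$ is upper semicontinuous and tends to $-\infty$ at zero. It is negative above $\bar v$ and positive at an optimal price of $\mu$. So it has a maximizer $p$, and (a) holds. Since $D_r(p)\le(\rho-r)/p=r/p$, every $t<p$ satisfies
\[
S(t)-\frac rp=D_r(t)+\frac rt-\frac rp\le D_r(p)+\frac rt-\frac rp\le\frac rt=\frac{\rho-r}{t}.\qedhere
\]
\end{proof}

\begin{example}
Take values $1,2,3$ in equal shares, so that $\rho=\frac43$ and $r=\frac23$. At the three values $D_r$ equals $\frac13,\frac13,\frac19$, and $p=1$ is a maximizer. The split is $\nu=(\frac13,\frac19,\frac29)$ and $\mu'=(0,\frac29,\frac19)$. Here $\mu'$ happens to be fully served at $2$, so two segments give consumers the full $u^*=\frac23$.
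\end{example}

With finitely many values the same step can also dispose of a value. Let $n(\mu)$ be the number of support points below the lowest optimal price of $\mu$, with $n(0)=0$.

\begin{lemma}\label{lem:drop}
If $\mu$ has finitely many values, all positive, and $n(\mu)\ge1$, then the split in Lemma~\ref{lem:split} can be chosen with $r\ge\rho/2$ and $n(\mu')\le n(\mu)-1$.
\end{lemma}

\begin{proof}
Let $p^*$ be the lowest optimal price of $\mu$, and keep the price $p$ from Lemma~\ref{lem:half}. Both are optimal for the fully served part in that lemma, so $p$ is a support point and $p\le p^*$.

It suffices to impose (a) and (b) at support points. Indeed, they then give $D_r(p)\ge D_r(p^*)\ge0$, which settles (a) above the support. At any other point, moving up to the next support point weakly raises the left side of the condition, and (b) holds automatically at $t=p$. So (a) and (b) amount to finitely many weak linear inequalities in $r$. Let $r$ be the largest number in $[\rho/2,\rho]$ that satisfies them.

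If $r=\rho$, then $\mu'=0$. Otherwise $\pi^*(\mu')>0$ and some inequality binds. If (b) binds at a support point $t<p$, then $t$ is optimal for $\mu'$, and $n$ falls. If (a) binds at $s>p$, then $S_{\mu'}(s)\ge D_r(s)=S_{\mu'}(p)$, so $p$ leaves the support. The price $p^*$ is optimal for $\mu'$ and so stays in the support. Hence $p<p^*$, and again $n$ falls.
\end{proof}

\subsection{Staircase Markets}

The lower bounds rest on a limit to how many consumers above its price a segment can hold. For a market with finite support $V$, write $y(v)=vS_F(v)$ for its revenue at $v$. Write $v^-$ for the point of $V$ preceding $v$, with $v^-=0$ at the lowest value.

\begin{lemma}\label{lem:dwl}
For every segmentation of a market with finitely many positive values, and every $V'\subseteq V$,
\[
d\ge\sum_{v\in V'}\Big(1-\frac{v^-}{v}\Big)\Big(y(v)-\sum_iy(p_i)\min\Big\{1,\frac v{p_i}\Big\}\Big).
\]
\end{lemma}

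\begin{proof}
Let $\lambda$ be the measure of consumers who do not buy. Then $d=\sum_{v\in V}(v-v^-)S_\lambda(v)$, and every term is nonnegative. The buyers in segment $i$ with value at least $v$ have mass
\[
S_{\nu_i}(\max\{v,p_i\})\le\frac{\pi^*(\nu_i)}{\max\{v,p_i\}}\le\frac{y(p_i)}{\max\{v,p_i\}}.
\]
Subtracting these masses from $S_F(v)$ gives the required lower bound on $S_\lambda(v)$.
\end{proof}

For $k\ge1$ define
\[
\delta_k=2^{k/2},\qquad a_k=\delta_k+\sum_{j<k}a_j,\qquad\omega_k=(\sqrt2-1)\,2^{-k/2}.
\]
Then $\sum_{k\ge1}\omega_k=1$. Induction gives $a_{k+1}=(\sqrt2+1)2^k-2^{k/2}$ for $k\ge0$, and hence $a_k<a_{k+1}<3a_k$ for $k\ge1$. For all $k$ and $m$,
\begin{equation}\label{eq:weights}
\frac{\omega_k\delta_k}{a_{m+1}}>(\sqrt2-1)^2\,2^{-m},\qquad\text{and}\qquad(\sqrt2-1)^2>\frac16.
\end{equation}

Take nonempty finite blocks of positive values $V_1,\dots,V_{m+1}$ with $\min V_{k+1}\ge M\max V_k$, where $M\ge3$. The \emph{staircase market} on these blocks has
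\[
S_F(v)=\frac{\alpha a_k}{v}\quad\text{for }v\in V_k,\qquad\alpha=\frac{\min V_1}{a_1}.
\]
This tail starts at one and is decreasing, because $a_{k+1}<3a_k$. Revenue equals $\alpha a_k$ throughout block $k$, so $\pi^*=\alpha a_{m+1}$.

\begin{lemma}\label{lem:stair}
Let $N_k=\sum_{v\in V_k}(1-v^-/v)$. In the staircase market,
\[
d_m\ge\pi^*\min_{1\le k\le m+1}N_k\Big(\frac{\delta_k}{a_{m+1}}-\frac mM\Big).
\]
\end{lemma}

\begin{proof}
A segmentation charges at most $m$ prices, counted with multiplicity, and each lies in some block. Let $k\le m+1$ be the smallest index such that fewer than $k$ prices lie in the first $k$ blocks. For every $j<k$, at least $j$ prices lie in the first $j$ blocks. Thus no price lies in $V_k$, exactly $k-1$ lie below it, and the $j$th lowest of these has $y(p_i)\le\alpha a_j$.

Fix $v\in V_k$. The prices below $v$ contribute at most $\alpha\sum_{j<k}a_j=\alpha(a_k-\delta_k)$ to the inner sum in Lemma~\ref{lem:dwl}. Every other price is at least $Mv$ and contributes at most $\pi^*/M$. Now apply that lemma with $V'=V_k$.
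\end{proof}

\subsection{The Worst Case with $K$ Values}

\begin{theorem}\label{thm:finite}
Let $1\le m\le K$.
\begin{enumerate}
\item[(i)] Every market with $K$ values has a segmentation with $m$ segments such that $\pi=\pi^*$ and $u\ge u^*-2(K-m)2^{-m}\pi^*$.
\item[(ii)] For a suitable choice of the values, some market with $K$ values has $\ell_m\ge d_m\ge\frac16(K-m)2^{-m}\pi^*$.
\end{enumerate}
\end{theorem}

At $m=K$ the theorem recovers BBM's exact optimum. At $m=1$, part (i) gives the loss $(K-1)\pi^*$, which Tekdir's frontier approaches when the values are far apart.

\begin{proof}
\emph{The upper bound.} Apply Lemma~\ref{lem:drop} to $F$, then to the remainder, and so on, $m-1$ times in all. Stop early if a remainder has $n=0$. Use the final remainder $\mu$ as the last segment and charge it its lowest optimal price. Profits add up at every split, so $\pi=\pi^*$.

Only the last segment has consumers who do not buy. Each of its values satisfies $v\mu(\{v\})\le\pi^*(\mu)$, so $d\le n(\mu)\pi^*(\mu)$. Either $n(\mu)=0$, or $n(\mu)\le(K-1)-(m-1)$ and $\pi^*(\mu)\le2^{1-m}\pi^*$. Equation~\eqref{eq:loss} gives (i).

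\emph{The lower bound.} Assume $K>m$. Give block $k$ exactly $\lceil(K-m)\omega_k\rceil$ values. The total is less than $(K-m)+(m+1)$, hence at most $K$. Let each value be $M$ times the one before, so that $N_k\ge(1-1/M)(K-m)\omega_k$. By Lemma~\ref{lem:stair} and~\eqref{eq:weights}, $d_m/\pi^*$ exceeds $\frac16(K-m)2^{-m}$ once $M$ is large.
\end{proof}

\begin{corollary}\label{cor:welfare}
Let $K\ge2$ and $0<\eps\le\frac14$. The smallest $m$ such that $d_m\le\eps w^*$ in every market with $K$ values is at most $\lceil\log_2(K/\eps)\rceil+1$. It is $\Theta(\min\{K,\log(K/\eps)\})$, with absolute constants. The same statements hold for $\ell_m$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:finite}(i) and $\pi^*\le w^*$. For the lower bound, note that $w^*\le K\pi^*$. If $m\le K/2$, part (ii) therefore gives a market with $d_m\ge2^{-m}w^*/12$. So the guarantee requires $m\ge\min\{K/2,\log_2(1/(12\eps))\}$.

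It remains to show that it requires $m>\frac14\log_2K$. A bound of this order is due to \citet{DKQ2016}, and here is a short proof. Suppose $16^m\le K$. Take $2m$ blocks, with $4^{2m-k}$ values and revenue $\alpha4^k$ in block $k$, and let each value be $M\ge4$ times the one before. Put $A=\alpha4^{2m}$. Then $w^*\le\sum_vy(v)=2mA$, while every price $p$ in the support has $y(p)\cdot\#\{v\ge p\}\le\frac43A$. Lemma~\ref{lem:dwl} with $V'=V$ gives $d_m\ge(2m-\frac43m-o(1))A$ as $M\to\infty$. Thus $d_m>w^*/4$ for large $M$.
\end{proof}

\subsection{Where Many Segments Are Needed}

Theorem~\ref{thm:finite} measures the loss against profit. If it is measured against $u^*$ itself, which may be tiny, exponential convergence disappears.

\begin{proposition}\label{prop:share}
Let $K\ge2$ and $1\le m\le K$. Over all choices of $K$ values and all markets on them with $u^*>0$, the infimum of $(u^*-\ell_m)/u^*$ is $(m-1)/(K-1)$.
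\end{proposition}

\begin{proof}
BBM attain $u^*$ by repeatedly subtracting the largest possible multiple of the equal-revenue market on the current support. The support shrinks at each step, so at most $K-1$ segments have more than one value, and only these yield consumer surplus. Keeping the best $m-1$ of them and merging all other segments secures the stated share.

For the converse, scale $\bar v$ to one. Put mass $x=M^{-2K}$ on each of $v_k=1-M^{-k}$, $k<K$, and the rest on $v_K=1$. For large $M$ the price $1$ is optimal, so $u^*=x\sum_{k<K}v_k=(K-1-o(1))x$.

Consider a segment $\nu$ priced at $v_k<1$. Since $v_{k+1}$ earns no more than $v_k$,
\[
S_\nu(v_{k+1})\le\frac{x}{v_{k+1}-v_k}\le\frac{x}{(1-1/M)(1-v_k)}.
\]
Its consumer surplus is therefore at most $x/(1-1/M)$, and its mass tends to zero as $M\to\infty$. So for large $M$, one of the $m$ segments is priced at $1$ and gives consumers nothing. Hence $u\le(m-1)x/(1-1/M)$.
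\end{proof}

\section{A Continuum of Values}

Lemma~\ref{lem:half} makes no assumption on the support. Starting from $\mu_0=F$, it produces a \emph{halving sequence}
\[
\mu_{j-1}=\nu_j+\mu_j,\qquad\pi^*(\nu_j)=\pi^*(\mu_j)=2^{-j}\pi^*,\qquad j=1,2,\dots,
\]
in which every $\nu_j$ is fully served. Truncating it gives a bound in terms of Tekdir's frontier.

\begin{theorem}\label{thm:cont}
Let values lie in $[0,\bar v]$, and let $m\ge1$.
\begin{enumerate}
\item[(i)] Every market has a segmentation with $m$ segments such that $\pi=\pi^*$ and $u\ge u^*-g(2^{1-m}\pi^*)$.
\item[(ii)] For every sufficiently small $\rho>0$, with a threshold that depends on $m$ and $\bar v$, some market with $\pi^*=\rho$ has $\ell_m\ge d_m\ge\frac1{12}\,g(2^{1-m}\pi^*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The upper bound.} Use the segments $\nu_1,\dots,\nu_{m-1},\mu_{m-1}$. Their profits sum to $\pi^*$. All deadweight loss occurs in $\mu_{m-1}$, so by~\eqref{eq:loss} and~\eqref{eq:frontier},
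\begin{equation}\label{eq:rem}
u^*-u=d\le u^*(\mu_{m-1})\le g(2^{1-m}\pi^*).
\end{equation}

\emph{The lower bound.} Fix $q\in(1,3]$ and $M\ge3$. Put $L=\ln(\bar v/\rho)$ and $L'=L-m\ln M$, which is positive for small $\rho$. Let block $k$ be a geometric progression with ratio $q$ and $\lfloor\omega_kL'/\ln q\rfloor+1$ terms. Separate consecutive blocks by a factor of exactly $M$, and start at $\rho a_1/a_{m+1}$. The highest value is at most $\rho e^{L'}M^m=\bar v$. The staircase market on these blocks has $\pi^*=\rho$ and
\[
N_k\ge\omega_kL'\,\frac{1-1/q}{\ln q}.
\]
Also $g(2^{1-m}\rho)=2^{1-m}\rho\,(L+(m-1)\ln2)$. For large $M$, Lemma~\ref{lem:stair} therefore gives
\[
\liminf_{\rho\to0}\frac{d_m}{g(2^{1-m}\rho)}\ge2^{m-1}\,\frac{1-1/q}{\ln q}\,\min_{k\le m+1}\omega_k\Big(\frac{\delta_k}{a_{m+1}}-\frac mM\Big).
\]
By~\eqref{eq:weights}, the right side exceeds $\frac1{12}$ when $q$ is close to one and $M$ is large.
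\end{proof}

Favorable tie-breaking is inessential for the consumer surplus in part (i). Fix $\eta\in(0,1)$. For $j<m$, keep a consumer of value $v$ in $\nu_j$ with probability $1-\eta v/\bar v$, and move the others to the last segment. Any price above $p_j$ at which $\nu_j$ has buyers loses a strictly larger share of its revenue than $p_j$ does, so $p_j$ becomes the only optimal price. Before this change, the first $m-1$ segments alone gave consumers $u^*-u^*(\mu_{m-1})$. So now $u\ge(1-\eta)(u^*-g(2^{1-m}\pi^*))$ however ties are broken.

The markets in part (ii) spread their values over a huge range. The next result shows that a loss decaying only exponentially can be found inside any interval.

\begin{theorem}\label{thm:range}
Let $\bar\ell_m$ be the supremum of $\ell_m(F)$ over markets on $[\underline v,\bar v]$. For all $m\ge1$,
\begin{align*}
\frac{\bar v}{600}\,(0.46)^m&\le\bar\ell_m\le2m\,\bar v\,(0.5)^m&&\text{if }\underline v=0,\\
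\frac{\bar v-\underline v}{140}\,(0.4)^m&\le\bar\ell_m\le2\,\bar v\ln\frac{\bar v}{\underline v}\,(0.5)^m&&\text{if }\underline v>0.
\end{align*}
In both cases, the smallest $m$ with $\bar\ell_m\le\eps$ is $\Theta(\log(1/\eps))$ as $\eps\to0$.
\end{theorem}

\begin{proof}
\emph{Step 1: the upper bounds.} We have
\[
g(2^{1-m}\pi^*)=2^{1-m}\big(g(\pi^*)+(m-1)\pi^*\ln2\big)\le2^{1-m}m\bar v,
\]
which gives the first. For the second, bound $u^*(\mu_{m-1})$ in~\eqref{eq:rem} by the first inequality of~\eqref{eq:frontier}.

\emph{Step 2: a family of markets.} Scale $\bar v$ to one. For parameters $\beta,\theta\in(0,1)$ and $c,Z>0$, and for $k=0,\dots,m$, set
\[
\zeta_k=Z\theta^{m-k},\qquad t_k=\frac1{1+\zeta_k},\qquad x_k=c\beta^k\zeta_k.
\]
The values $t_k$ decrease in $k$. Put mass $x_k$ on $t_k$ and the remaining mass $x_*$ on the value $1$. Suppose that
\begin{equation}\label{eq:feas}
\sum_{j\le k}x_j\le\tfrac12\min\{1,\zeta_k\}\quad\text{for every }k.
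\end{equation}
Then $x_*\ge\frac12$, and the price $t_k$ earns at most $(x_*+\zeta_k/2)/(1+\zeta_k)\le x_*$. Hence $\pi^*=x_*$.

\emph{Step 3: the loss at a skipped value.} Take any segmentation with $m$ segments. One of the $m+1$ values $t_k$ is not a price; fix it. Write $r_i=\pi^*(\nu_i)$ and $e_i=r_i-\nu_i(\{1\})$. Then $e_i\ge0$ and $\sum_ie_i=\pi-\pi^*$.

A consumer with value $t_k$ buys only in a segment priced at some $t_j$ with $j>k$. In such a segment, $S_{\nu_i}(t_j)=r_i(1+\zeta_j)$ and $S_{\nu_i}(t_k)\le r_i(1+\zeta_k)$. It follows that
\[
\nu_i(\{t_k\})\le r_i\zeta_k+e_i\qquad\text{and}\qquad\sum_{l=k+1}^j\nu_i(\{t_l\})\ge r_i(\zeta_j-\zeta_k).
\]
The second inequality implies $r_i\le\sum_{l>k}\nu_i(\{t_l\})/(\zeta_l-\zeta_k)$. Summing over these segments, the mass of buyers with value $t_k$ is at most
\[
\zeta_k\sum_{l>k}\frac{x_l}{\zeta_l-\zeta_k}+(\pi-\pi^*)\le(1-\kappa)x_k+(\pi-\pi^*),\qquad\kappa=1-\sum_{h\ge1}\frac{\beta^h}{1-\theta^h}.
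\]
So $d\ge t_k(\kappa x_k-(\pi-\pi^*))$. Since $t_k\le1$, equation~\eqref{eq:loss} yields $u^*-u\ge\kappa t_kx_k$.

\emph{Step 4: the parameters.} To bound the series in $\kappa$, I add its first three terms to $\beta^4/((1-\beta)(1-\theta^4))$, which bounds the rest.

For $\underline v=0$, take $\beta=0.46$, $\theta=\beta^2$, $Z=\beta^{-m}$ and $c=(1-\beta)/2$. Then $x_k=c\beta^{m-k}$ and $\sum_{j\le k}x_j\le\beta^{m-k}/2=\beta^k\zeta_k/2$, so~\eqref{eq:feas} holds. Also
\[
t_kx_k=\frac{c\beta^m}{\beta^k+\beta^{m-k}}\ge0.135\,\beta^m.
\]
The series is at most $0.5835+0.2216+0.0983+0.0831$, so $\kappa>0.013$. The loss is at least $\beta^m/600$.

For $\underline v>0$, take $\beta=\theta=0.4$, $Z=1-\underline v$ and $c=\frac12$. Then $t_k\ge1/(1+Z)\ge\max\{\frac12,\underline v\}$ and $x_k=Z\beta^m/2$. Condition~\eqref{eq:feas} holds because $(k+1)\beta^k\le1$ and $\zeta_k\le1$. The series is at most $0.6667+0.1905+0.0684+0.0438$, so $\kappa>0.03$. The loss is at least $\kappa Z\beta^m/4\ge Z\beta^m/140$.
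\end{proof}

Thus no fixed number of segments attains the optimum in all markets on an interval. A fixed amount of information does, provided $\underline v>0$, because late segments of the halving sequence are rarely used. Define segmentations with countably many segments in the same way as finite ones.

\begin{proposition}\label{prop:bits}
Every market has a countable segmentation with $(u,\pi)=(u^*,\pi^*)$. Suppose $\underline v>0$, and let $\Lambda=\log_2(\bar v/\underline v)$. Then the segment label can be given entropy at most $\log_2(\Lambda+2)+\log_2e$ bits. Conversely, there is a market on $[\underline v,\bar v]$ in which every segmentation with $u=u^*$ reveals at least $\log_2(\lfloor\Lambda\rfloor+1)-2$ bits of mutual information about the value.
\end{proposition}

\begin{proof}
In the halving sequence, $S_{\mu_j}(t)\le2^{-j}\pi^*/t\to0$ for every $t>0$. So the $\nu_j$ exhaust all consumers with positive values. Those with value zero can be added to $\nu_1$ without effect. Profit is $\sum_j2^{-j}\pi^*=\pi^*$, and $d=0$.

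Now let $\underline v>0$, and let $J$ be the index of a random consumer's segment. Then $\Pr(J>j)=S_{\mu_j}(\underline v)\le2^{\Lambda-j}$, and so
\[
\mathbb EJ\le\sum_{j\ge0}\min\{1,2^{\Lambda-j}\}=\lfloor\Lambda\rfloor+1+2^{\Lambda-\lfloor\Lambda\rfloor}\le\Lambda+2.
\]
Comparison with the geometric distribution shows that a positive integer variable with mean at most $A>1$ has entropy at most
\[
\log_2A+(A-1)\log_2\frac A{A-1}\le\log_2A+\log_2e.
\]
Taking $A=\Lambda+2$ gives the upper bound.

For the converse, put equal mass on $\underline v2^k$ for $k=0,\dots,\lfloor\Lambda\rfloor$. If $u=u^*$, then $d=0$, so each segment is fully served at some value $p$. Within that segment, $\Pr(v\ge2^ip)\le2^{-i}$. The positive integer $1+\log_2(v/p)$ then has conditional mean at most $2$, and hence conditional entropy at most $2$ bits. The unconditional entropy of the value is $\log_2(\lfloor\Lambda\rfloor+1)$.
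\end{proof}

\paragraph{Example: linear demand.} Let $S_F(t)=1-t$ on $[0,1]$, so that $\pi^*=u^*=\frac14$. The first halving step maximizes $1-t-1/(8t)$, which gives $p_1=1/\sqrt8$. Above that price the first segment has tail $\min\{1-t,1/(8t)\}$. Charging the remainder $\frac12$ raises consumer surplus from $\frac18$ to $\frac18+\frac1{16}\ln2\approx0.168$. By Theorem~\ref{thm:cont}, $m$ segments lose at most $(m+1)2^{-(m+1)}\ln2$, which is below $10^{-6}$ at $m=23$.

The other two corners of BBM's triangle have $u=0$ and are far harder to approach. Take any $m$ segments and charge each its highest optimal price, which is worst for consumers. Profit is at least $\frac14$ and no price exceeds one, so a mass of at least $\frac14$ buys. At most a mass $ms$ of consumers have values within $s$ above one of the prices. Hence
\[
u\ge\int_0^{1/(4m)}\Big(\frac14-ms\Big)ds=\frac1{32m}.
\]
Coming within $10^{-6}$ of either corner takes at least $31{,}250$ segments.

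\section{Concluding Remarks}

The small role of information on Tekdir's frontier has a counterpart in every market. The consumer optimum may not be reachable with two segments, or with any fixed number, but the distance to it shrinks exponentially. Each added segment halves the profit left in the remainder, and the frontier converts that profit into a bound on the surplus at stake. A cap on the number of categories therefore costs consumers little in absolute terms, provided the categories can be designed with knowledge of the market.

The rate of one half per segment is exact when the worst case ranges over all sets of $K$ values, or over markets with small profit. On a fixed interval I have determined the order of the number of segments but not its leading constant. For $[0,\bar v]$, Theorem~\ref{thm:range} places the rate between $0.46$ and $0.5$, and its exact value remains open.

\end{document}
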